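# Robust Local Credit Assignment in CMAC: A One-Cell Criterion and the Price of Robustness under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cerebellar model articulation controller (CMAC) that learns on line should tolerate any order of samples and should also average out noise. This paper studies how far local rules, in which each weight is an arbitrary function of the corrections its cell has received, can do both. A rule is $\Gamma$-robust if its total squared error on noiseless, representable data is at most $\Gamma$ times the normalized squared norm of the target, for every order, input dimension and generalization parameter. Bounds of this kind are proved equivalent to an inequality for one isolated cell. It follows that nonincreasing count-based credits are robust exactly when the learning rate is below $2/(1+H)$, where $H$ is the best constant in a Hardy inequality. Inverse counts are never robust. For measurable rules driven by the output error alone, robustness rules out least-squares efficiency in cyclic learning with Gaussian noise. On one repeated input with a bounded target and known noise variance, the optimal inflation of the cumulative excess error is exactly $1+2\lambda(\sqrt{\Gamma-1})$, where $\lambda$ is Breiman's square-root boundary exponent. Finally, an explicit rule with $\Gamma$ arbitrarily close to one has vanishing average regret on every fixed cycle of inputs with bounded outputs.

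**Key words:** cerebellar model articulation controller; credit assignment; local learning; robustness; Hardy inequality; square-root boundary

## Introduction

A machine that learns during operation cannot choose the order of its samples, and its measurements are noisy. The CMAC of Albus [1] suits such machines because each sample changes only a few memory cells. Wong and Sideris [2] related its cyclic learning to Gauss–Seidel iteration. Yao and Zhang [3] proved convergence for learning rates in $(0,2)$ without noise, and for decreasing rates with noise. Results of Cesa-Bianchi et al. [4] and Hassibi et al. [5] on the least-mean-squares algorithm give Albus's rule an error bound that holds for every order and every network size. However, a fixed rate leaves a noise floor. A rate decreasing to zero loses the bound, because an input first met late is learned arbitrarily slowly.

Su et al. [6] proposed to protect well-trained cells by giving them a smaller share of each error. Zhang et al. [7] analyzed this credit-assignment CMAC (CA-CMAC), with credits inverse to the activation counts, and found that it needs no extra convergence condition. Their analysis holds the credit matrix and the training set fixed. The design question behind it remains: which ways of assigning credit keep the guarantee of Albus's rule, and how well can they suppress noise?

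Hassibi and Kailath [8] posed a related mixed $H^2/H^\infty$ problem and constructed a nonlinear, nonlocal filter for it. In online learning, bounds for coordinate-wise algorithms are commonly proved by adding one-dimensional inequalities [9], often through a potential function [10]. Foster et al. [11] related the existence of algorithms with a given regret to the existence of such potentials. Khong and van der Schaft [12] proved that stability against all passive environments forces passivity. Here the algorithm is prescribed, and the environment of a cell consists only of other cells that obey the same rule.

In this paper, we prove that the cell-by-cell method of proof loses nothing, even for nonlinear rules with unlimited memory (Theorem 1). We deduce the exact range of robust learning rates for nonincreasing credits (Theorem 2). For rules driven by the error alone, we bound the statistical cost of robustness from below on every cyclic training set (Theorem 3), and show that the bound is exact on a single input (Theorem 4). The constant comes from the exit problem of Breiman [13], which Harvey et al. [14] used for the different problem of anytime regret with two experts. Theorem 5 gives a simple robust rule without a noise floor.

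Throughout, robustness means one guarantee for one rule over all CMACs. The converse arguments use networks with a large generalization parameter and many inputs.

## 1 Local Credit-Assignment Algorithms

A CMAC with generalization parameter $g$ has $g$ layers of cells. In layer $l\in\{0,\dots,g-1\}$, an integer input vector $x$ activates the cell with address $(\lfloor (x_i+l)/g\rfloor)_i$. No hash coding is used. Let $S_t$ be the set of cells activated at presentation $t$. We scale the weights so that the output is their mean.

A *local rule* is a pair of functions $w(h)\in\mathbb R$ and $b(h)>0$ of a finite real sequence $h$, with $w(\emptyset)=0$. Each cell $j$ has a history $h_j$, initially empty. Given the desired output $y_t$, the network computes

$$\hat y_t=\frac1g\sum_{j\in S_t}w(h_j),\qquad r_t=y_t-\hat y_t,\qquad u_t=\frac{r_t}{\frac1g\sum_{j\in S_t}b(h_j)}. \tag{1}$$

The *unit correction* $u_t$ is then appended to the history of every cell in $S_t$. Two families are of particular interest.

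**Count-based rules.** Let $c_n>0$ be the credit of a cell at its $n$-th activation, and let $\beta>0$ be the learning rate. Put

$$w(u_1,\dots,u_n)=\sum_{i\le n}c_iu_i,\qquad b(u_1,\dots,u_n)=c_{n+1}/\beta. \tag{2}$$

The error is then shared in proportion to the credits. Constant credits give Albus's rule, and $c_n=1/n$ gives CA-CMAC with running counts.

**Error-driven rules.** These have $b\equiv1$, so each weight is a function of the errors seen by its cell. They include coordinate-wise adaptive gradient, momentum and dual averaging methods, when only the active cells are updated.

For target weights $\theta=(\theta_j)$, write $p_t=g^{-1}\sum_{j\in S_t}\theta_j$. A *noiseless run* is a finite sequence of presentations with $y_t=p_t$. A rule is *$\Gamma$-robust* if every noiseless run of every CMAC satisfies

$$\sum_t r_t^2\le\frac{\Gamma}{g}\sum_j\theta_j^2. \tag{3}$$

It is *robust* if this holds for some finite $\Gamma$. A single presentation shows that $\Gamma\ge1$. For $0<\beta<2$, Albus's rule satisfies (3) with $\Gamma=1/(\beta(2-\beta))$.

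## 2 The Robustness of Local Algorithms

The *record* of an activated cell is $\rho=(\theta;u_1,\dots,u_K)$, consisting of its target weight and its final history. For any real tuple of this form with $K\ge1$, put

$$w_n=w(u_1,\dots,u_{n-1}),\qquad b_n=b(u_1,\dots,u_{n-1}),\qquad e_n(\rho)=w_n+b_nu_n-\theta .$$

We call $e_n$ the *mismatch*. In a noiseless run, Eq. (1) says that $u_t$ is the unique number for which the mismatches of the active cells sum to zero.

**Theorem 1** Fix a local rule and $K_0\in\{1,2,\dots,\infty\}$. Let $J$ be a real function on records of length at most $K_0$, continuous in $\theta$ on records of length one. The following are equivalent.

a) In every noiseless CMAC run that activates no cell more than $K_0$ times, the records of the activated cells satisfy $\sum_jJ(\rho_j)\le0$.

b) There is a function $\psi:\mathbb R\to\mathbb R$ such that every record of length at most $K_0$ satisfies

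$$J(\rho)\le\sum_n\psi(u_n)\,e_n(\rho). \tag{4}$$

We call $\psi$ a *certificate*. The proof rests on two lemmas, which turn a balanced family of records into an actual training run.

**Lemma 1** Apply Eq. (1), with noiseless outputs, to any finite sequence of $g$-element subsets of an abstract set of cells. There is a noiseless CMAC run with the same records, each repeated $g$ times.

**Proof** Choose bijections $\pi_t:S_t\to\mathbb Z_g$. Replace cell $j$ by copies $(j,l)$, $l\in\mathbb Z_g$, with the same target. Replace presentation $t$ by the $g$ disjoint presentations $\{(j,a+\pi_t(j)):j\in S_t\}$, $a\in\mathbb Z_g$. Each copy of $j\in S_t$ occurs in exactly one of them, so by induction it has the history of $j$. Every new presentation contains one cell from each layer $l$.

Label the cells of each layer by distinct binary words. Use one block of input coordinates for each layer. To select a cell of layer $l$, set the coordinates of block $l$ to $g-1-l$ plus the bits of its label. The address contributed by this block is the label in layer $l$, all zeros in lower layers, and all ones in higher layers. Thus the blocks select the $g$ cells independently. ∎

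**Lemma 2** Assume a). Let $\rho_i=(\theta_i;u_{i,1},\dots,u_{i,K_i})$ be finitely many records of length at most $K_0$, with mismatches $e_{i,n}$. Suppose that numbers $\alpha_i>0$ satisfy

$$\sum_{(i,n):\,u_{i,n}=u}\alpha_ie_{i,n}=0\quad\text{for every }u. \tag{5}$$

Then $\sum_i\alpha_iJ(\rho_i)\le0$.

**Proof** Call $(i,n)$ a *role* of value $u_{i,n}$. Let $M$ be the number of roles, and let $D_u$ be the sum of $\alpha_i$ over the roles of value $u$. Take a large integer $q$ and put $g=q+M+1$.

The run has stages $1,\dots,q+\max K_i$. For each value $u$ that occurs, each stage contains $\lceil qD_u\rceil$ samples labeled $u$. Such a sample has $\lceil q\alpha_i/D_u\rceil$ places for each role $(i,n)$ of value $u$. This leaves between $1$ and $M+1$ spare places.

For each $i$ and each $s=0,\dots,q-1$, create $\lfloor q^2\alpha_i\rfloor$ main cells with target $\theta_i$. At stage $s+n$, put them in distinct places of role $(i,n)$. This is possible because each stage has between $q^2\alpha_i$ and $q^2\alpha_i+O(q)$ such places. A bounded number of initial and final stages have $O(q^2)$ unfilled places, and all other stages have $O(q)$. Hence $O(q^2)$ places remain in total.

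Fill each remaining place with a new cell used only there. Under correction $u$, such a cell has any prescribed mismatch $e$ if its target is $b(\emptyset)u-e$. In a place of role $(i,n)$, prescribe $e_{i,n}$. In one spare place of each sample labeled $u$, prescribe

$$-\sum_{(i,n):\,u_{i,n}=u}\lceil q\alpha_i/D_u\rceil\,e_{i,n},$$

and prescribe zero in the other spare places. By Eq. (5), all these targets are bounded independently of $q$.

By induction over the stages, the mismatches in a sample labeled $u$ sum to zero under correction $u$. So $u$ is the correction actually made, and every main cell acquires its intended record. Therefore

$$\sum_jJ(\rho_j)=q^3\sum_i\alpha_iJ(\rho_i)+O(q^2).$$

The left side is nonpositive by Lemma 1 and a). Let $q\to\infty$. ∎

**Proof of Theorem 1** Summing (4) over the cells proves that b) implies a), because the mismatches cancel at each presentation.

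Assume a). In the space of finitely supported functions on $\mathbb R$, let $\delta_u$ be the indicator of $u$, and put $x(\rho)=\sum_ne_n(\rho)\delta_{u_n}$. Define

$$P(x)=\sup\Big\{\sum_i\alpha_iJ(\rho_i):\ \alpha_i\ge0,\ \sum_i\alpha_ix(\rho_i)=x\Big\},$$

where the sums are finite. Records of length one produce every multiple of every $\delta_u$, so $P>-\infty$. The function $P$ is superadditive and positively homogeneous. Lemma 2 gives $P(0)=0$, whence $P(x)\le-P(-x)<\infty$. The Hahn–Banach theorem, applied to $-P$, gives a linear functional that dominates $P$. Its values at the $\delta_u$ define a certificate. ∎

### 2.1 Count-based credit without noise

Let $c_1\ge c_2\ge\dots>0$, with limit $c_\infty$, and put $\mu_n=1/c_{n+1}-1/c_n$. Let $H\in[0,\infty]$ be the least constant in the Hardy inequality

$$\sum_{n=1}^K\mu_nz_n^2\le H\sum_{n=1}^K\frac{(z_n-z_{n-1})^2}{c_n},\qquad z_0=0, \tag{6}$$

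over all $K$ and all real $z_1,\dots,z_K$. Taking $z_1=\dots=z_K=1$ gives $H\ge c_1/c_\infty-1$.

**Theorem 2** For positive nonincreasing credits, rule (2) is robust if and only if

$$0<\beta<\frac{2}{1+H}.$$

In particular, only equal sharing is robust on the whole interval $(0,2)$, and credits tending to zero are never robust.

**Proof** Put $\gamma=2/\beta-1$, so that the condition reads $H<\gamma$. For a history $u_1,\dots,u_K$, let

$$z_n=\sum_{i\le n}c_iu_i,\quad U=\sum_nu_n,\quad X=\sum_nc_nu_n^2,\quad Q=\sum_nu_n(w_n+b_nu_n).$$

Then $X$ is the sum on the right of (6). Expansion and summation by parts give

$$2Q=\sum_{m,n}c_{\min(m,n)}u_mu_n+\gamma X=\frac{z_K^2}{c_K}-\sum_{n<K}\mu_nz_n^2+\gamma X,\qquad U=\frac{z_K}{c_K}-\sum_{n<K}\mu_nz_n. \tag{7}$$

*Sufficiency.* If $H<\gamma$, then $c_\infty>0$. By (6), (7) and the Cauchy–Schwarz inequality,

$$2Q\ge z_K^2/c_K+(\gamma-H)X,\qquad U^2\le(2/c_\infty)(z_K^2/c_K+HX).$$

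Thus $Q\ge\alpha(X+U^2)$ for a constant $\alpha>0$. In a noiseless run, cancellation of the mismatches gives $\sum_jQ_j=\sum_j\theta_jU_j$. Hence $\sum_jX_j\le\sum_j\theta_j^2/(4\alpha^2)$. Since $g\sum_tr_t^2\le(c_1/\beta^2)\sum_jX_j$, the rule is robust.

*Necessity.* Suppose the rule is $\Gamma$-robust, and take any $K_0\le\infty$ with $c_{K_0}>0$. Runs with at most $K_0$ activations per cell satisfy $g\sum_tr_t^2\ge(c_{K_0}/\beta^2)\sum_jX_j$. By Theorem 1, $J=X-C\theta^2$ has a certificate, where $C=\Gamma\beta^2/c_{K_0}$.

Optimizing (4) over $\theta$ for records of length one gives $c_1u^2+\psi(u)^2/(4C)\le b_1u\psi(u)$. The certificates therefore form a pointwise bounded, closed, convex set, which is compact in the product topology. Since the rule is linear, this set is preserved by the maps $\psi\mapsto\psi(\tau\,\cdot)/\tau$, $\tau\ne0$.

The Markov–Kakutani theorem [15] states that commuting continuous affine self-maps of a nonempty compact convex set in a locally convex space have a common fixed point. Here a fixed point is a certificate $\psi(u)=u/\alpha$, and the inequality above forces $\alpha>0$. Setting $\theta=0$ gives

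$$Q\ge\alpha X\quad\text{for all histories of length at most }K_0. \tag{8}$$

Every finite $K_0$ is allowed, so $Q\ge0$ for all histories. Take $u_1=1$, followed by $L$ corrections equal to $-V/L$. By Eq. (7), $2Q\to(1+\gamma)c_1-2c_1V+c_\infty V^2$ as $L\to\infty$. This is nonnegative for all $V$, so $c_\infty>0$. We may therefore use (8) with $K_0=\infty$.

Given any history, append $L$ corrections with $c_nu_n=-z_K/L$. This returns $z$ to zero and increases $X$ by at most $z_K^2/(Lc_\infty)$. Applying (7) and (8) and letting $L\to\infty$ gives $\sum_{n\le K}\mu_nz_n^2\le(\gamma-2\alpha)X$. Thus $H<\gamma$. ∎

### 2.2 Error-driven credit with noise

Fix a CMAC and a finite list of inputs, presented cyclically. Suppose that they activate $N$ cells in total and that their binary association vectors have rank $d$. Let $y_t=p_t+v_t$, where the $v_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. For $\Theta>0$, define the cumulative excess error

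$$R_T=\sup_{\max_j|\theta_j|\le\Theta}\ \mathbb E\sum_{t\le T}(\hat y_t-p_t)^2 .$$

Least squares attains $R_T\sim d\sigma^2\ln T$. On a single input, every count-based rule coincides with Albus's rule, so its $R_T$ grows at least linearly.

For $k>0$, let $\lambda(k)$ be the first eigenvalue of

$$f''-xf'+2\lambda f=0,\qquad f(-k)=f(k)=0. \tag{9}$$

By Sturm–Liouville theory, $\lambda(k)$ is continuous and decreases strictly from $\infty$ to $0$. The eigenfunction $f_k(x)={}_1F_1(-\lambda(k);\tfrac12;x^2/2)$ is even, decreases on $[0,k]$ from $1$ to $0$, and has $f_k'(k)\ne0$.

**Theorem 3** Let $\Gamma>1$. On every such training set, every Borel measurable, $\Gamma$-robust, error-driven rule satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\sigma^2\ln T}\ \ge\ d+2\lambda\Big(\sqrt{\Gamma N/g-1}\Big).$$

**Theorem 4** Given $\Gamma>1$ and $\sigma,\Theta,\delta>0$, there is a Borel measurable, $\Gamma$-robust, error-driven rule that satisfies, on a single repeated input,

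$$\limsup_{T\to\infty}\frac{R_T}{\sigma^2\ln T}\ \le\ 1+2\lambda\big(\sqrt{\Gamma-1}\big)+\delta .$$

A single input has $N=g$ and $d=1$, so the two bounds meet. The mechanism is that robustness confines a running sum of errors to a region of width proportional to $\sqrt t$. Pure noise would leave this region, and steering it back costs prediction error. We need the following form of Breiman's estimate [13].

**Lemma 3** Let $Z_m$ be a random walk with independent, identically distributed steps of mean $0$ and variance $1$. If $0<a<\lambda(k)$, there is a constant $C$ such that, for all $1\le m_0\le m_1$,

$$\Pr\big(|Z_m|\le k\sqrt m\text{ for }m_0\le m\le m_1\big)\le C(m_0/m_1)^a .$$

**Proof** Choose $k_1>k$ with $\lambda(k_1)>a$. Start a Brownian motion $W$ at time $1$ from a point of $[-k,k]$. By Eq. (9), $t^{\lambda(k_1)}f_{k_1}(W_t/\sqrt t)$, stopped when $|W_t|=k_1\sqrt t$, is a nonnegative martingale. So the probability that $|W_t|\le k\sqrt t$ throughout $[1,A]$ is at most $A^{-\lambda(k_1)}/f_{k_1}(k)$. Fix an integer $A\ge2$ for which this is less than $A^{-a}$.

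This event is closed in path space, and the starting points form a compact set. Donsker's theorem therefore shows that, for all large $m$ and any given $|Z_m|\le k\sqrt m$, the walk stays in the region until time $Am$ with probability at most $A^{-a}$. Multiply these bounds over successive blocks. ∎

**Proof of Theorem 3** Rescaling the rule preserves $\Gamma$, so assume $\sigma=1$. Put $k^2=\Gamma N/g-1$.

*Step 1: a pathwise constraint.* Theorem 1 gives a certificate $\psi$ for $J=\sum u_n^2-\Gamma\theta^2$. Records of length one give $u^2+\psi(u)^2/(4\Gamma)\le u\psi(u)$. Hence $1\le\psi(u)/u\le4\Gamma$ for $u\ne0$.

Take any history, possibly empty, and any target $z$. Append the correction $z-w_{K+1}$, whose mismatch is zero. Then (4) becomes

$$\sum_{n\le K}u_n^2+(z-w_{K+1})^2-\Gamma z^2\le\sum_{n\le K}\psi(u_n)(w_n+u_n-z).$$

This holds for all histories, including those produced by noisy data. Sum it over the $N$ cells after $m$ presentations and divide by $g$. Writing $\psi_t=\psi(u_t)$ and applying Jensen's inequality on $S_{m+1}$, we obtain

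$$\sum_{t\le m}u_t^2+(z-\hat y_{m+1})^2-(k^2+1)z^2\le\sum_{t\le m}\psi_t(\hat y_t+u_t-z).$$

Use $\psi_tu_t-u_t^2\le\psi_t^2/4$, drop $\hat y_{m+1}^2$, and optimize over $z$. This gives

$$\Big(\sum_{t\le m}\psi_t-2\hat y_{m+1}\Big)^2\le k^2\Big(\sum_{t\le m}\psi_t^2+4\sum_{t\le m}\psi_t\hat y_t\Big). \tag{10}$$

Here each $\hat y_t$ is a Borel function of $u_1,\dots,u_{t-1}$.

*Step 2: measurability.* The certificate need not be measurable. Let $\psi^*$ be its least Borel majorant up to null sets [16, Lemma 1.2.1]. By minimality, $\{u:|\psi(u)-\psi^*(u)|\le\eta\}$ has full outer Gaussian measure for each $\eta>0$. By Fubini's theorem, so do its Cartesian powers.

Consider the sequences $(u_1,\dots,u_m)$ for which (10) holds with some numbers $\psi_t$ within $\eta$ of $\psi^*(u_t)$. They form a Borel set containing such a power, so this set has full measure. Letting $\eta\to0$ shows that (10) holds almost everywhere with $\psi^*$. The bounds on $\psi(u)/u$ also persist almost everywhere. We may thus assume that $\psi$ is Borel.

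*Step 3: accurate prediction is unlikely when the errors are pure noise.* Let $P_*$ be the law under which $u_1,\dots,u_T$ are independent standard normal variables. Let $E$ be the set of error sequences for which

$$\sum_{t\le T}(\hat y_t-p_t)^2\le\ln^2T\quad\text{for some }\theta\in[-\Theta,\Theta]^N .$$

We claim that

$$P_*(E)\le T^{-\lambda(k)+o(1)}. \tag{11}$$

Under $P_*$, the $\psi_t$ are independent and identically distributed, with all moments finite and variance $\tau^2>0$. Call a probability *negligible* if it decays faster than every power of $T$.

Suppose first that their mean is nonzero. Outside a negligible event, $\sum\psi_t^2=O(T)$. On $E$, inequality (10) then gives $\sum_{t<T}\psi_t=O(\sqrt T)$, which has negligible probability.

Now suppose that the mean is zero, and fix $0<\varepsilon<1$. Outside a negligible event, moment bounds give two estimates uniformly for $T^\varepsilon\le m<T$. First, $\sum_{t\le m}\psi_t^2=\tau^2m+o(m)$. Second, the sum of the $\psi_t$, $t\le m$, over the presentations of any one input is $o(m)$.

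Consequently $\sum_{t\le m}\psi_tp_t=o(m)$ uniformly in $\theta$. On $E$, the Cauchy–Schwarz inequality then gives $\sum_{t\le m}\psi_t\hat y_t=o(m)$. Also $|\hat y_{m+1}|\le\Theta+\ln T=o(\sqrt m)$. For large $T$, (10) therefore implies

$$\Big|\sum_{t\le m}\psi_t\Big|\le(k+\varepsilon)\tau\sqrt m\qquad(T^\varepsilon\le m<T).$$

Lemma 3, followed by $\varepsilon\to0$, proves (11).

*Step 4: relative entropy.* Let $P_\theta$ be the actual law of the errors. Let $\bar P$ be its mixture over uniform $\theta\in[-\Theta,\Theta]^N$. Under $P_\theta$, the conditional law of $u_t$ given the past is $\mathcal N(p_t-\hat y_t,1)$. The chain rule for relative entropy gives

$$\tfrac12R_T\ge\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_*)=I(\theta;u_1,\dots,u_T)+\mathrm{KL}(\bar P\|P_*). \tag{12}$$

The mutual information is the familiar cost of estimating $d$ parameters [17]. Choose $d$ inputs with independent association vectors. Their target values have a bounded joint density. The errors determine the outputs $y_t$, whose averages estimate these values with variance $O(1/T)$. The Gaussian maximum-entropy bound gives $I\ge\frac d2\ln T-O(1)$.

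It suffices to consider a subsequence on which $R_T=O(\ln T)$. On it, Markov's inequality gives $\bar P(E)\to1$. By data processing and (11),

$$\mathrm{KL}(\bar P\|P_*)\ge\bar P(E)\ln\frac1{P_*(E)}-\ln2\ge(\lambda(k)-o(1))\ln T .$$

Substitution in (12) finishes the proof. ∎

For the upper bound, we restrict each weight to an interval that preserves robustness. This is a local counterpart of the restriction on predictions in Ref. [8]. For an error-driven cell, put

$$U=\sum_nu_n,\qquad B=\sum_n(u_n^2+2u_nw_n).$$

**Lemma 4** Let $\Gamma>1$ and $k^2=\Gamma-1$. An error-driven rule is $\Gamma$-robust if $U^2\le\Gamma B$ after every history. Call the next weight $w$ *safe* if

$$(U-w)^2+k^2w^2\le k^2B. \tag{13}$$

After a safe weight, $U^2\le\Gamma B$ holds whatever the next error is. If $U^2\le\Gamma B$, the weight $U/\Gamma$ is safe.

**Proof** The inequality $U^2\le\Gamma B$ says that $2\theta U-\Gamma\theta^2\le B$ for all $\theta$. This is (4) for $J=\sum u_n^2-\Gamma\theta^2$ and $\psi(u)=2u$. After a safe weight and an error $u$, the Cauchy–Schwarz inequality gives

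$$(U+u)^2\le\Gamma\big((U-w)^2/k^2+(w+u)^2\big)\le\Gamma(B+u^2+2uw).$$

The last assertion follows by substitution. ∎

**Proof of Theorem 4** Again take $\sigma=1$. Fix $0<k'<k=\sqrt{\Gamma-1}$ and write $f=f_{k'}$. We steer with a steepened version of the logarithmic transformation of stochastic control [18]:

$$\varphi=-\ln f+\varepsilon/f\ \ge0\quad\text{on }(-k',k').$$

Equation (9) gives, for small $\varepsilon>0$,

$$\varphi''-x\varphi'-\varphi'^2=2\lambda(k')\Big(1+\frac\varepsilon f\Big)-\frac{\varepsilon^2f'^2}{f^4}\le2\Lambda,\qquad \Lambda=\lambda(k')(1+\sqrt\varepsilon). \tag{14}$$

The inequality is immediate where $f\ge\sqrt\varepsilon$. Elsewhere $|f'|$ is bounded below, and the negative term exceeds $2\lambda(k')\varepsilon/f$ in size.

*The rule.* Let $L$ be large and $\kappa=1/100$. A cell alternates between waiting periods and trials, and begins by waiting. While waiting, it uses $w=U/\Gamma$. It starts a trial as soon as $|U|\le1$ and $B\ge L$. The totals $U$ and $B$ are never reset.

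Number the steps of a trial $i=1,2,\dots$. The first weight is $w_1=0$, which is safe for large $L$. The cell computes $y_i=w_i+u_i$, the mean $\bar y_i$ of $y_1,\dots,y_i$, and

$$s_i=L+i,\qquad \xi_i=y_i-\bar y_{i-1},\qquad x_i=\frac{u_2+\dots+u_i}{\sqrt{s_i}},\qquad a_i=\frac{\varphi'(x_i)}{\sqrt{s_i}},$$

with $\xi_1=x_1=0$. It continues with $w_{i+1}=\bar y_i+a_i$ if the following tests, made in order, all succeed:

1. $|\xi_i|\le s_i^\kappa$;
2. $|x_i|<k'$ and $f(x_i)\ge s_i^{-\kappa}$;
3. $\bar y_i+a_i$ is safe.

Otherwise it abandons the trial and waits. Only safe weights are used, so the rule is $\Gamma$-robust by Lemma 4.

On a single input, all active cells agree. Thus $y_i=p+v_i$ is the true desired output, with $|p|\le\Theta$. We analyze a trial conditionally on its past. The constants in the next two parts are uniform in that past, in $p$, and in large $L$.

*Cost of a trial.* Ignore test 3 for now, which can only prolong the trial. Let $A_i$ be the event that tests 1 and 2 succeed through step $i$. The innovations $\xi_{i+1}\sim\mathcal N(0,1+1/i)$ are independent. Since $u_{i+1}=\xi_{i+1}-a_i$, both $A_i$ and $a_i$ depend only on $\xi_2,\dots,\xi_i$. These variables are independent of $\bar y_i-p\sim\mathcal N(0,1/i)$. Therefore

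$$\mathbb E[(w_{i+1}-p)^2;A_i]\le1/i+\mathbb E[a_i^2;A_i]. \tag{15}$$

Write $s=s_i$, $x=x_i$ and $\xi=\xi_{i+1}$. Let $\chi$ indicate that test 1 succeeds at step $i+1$. On $A_i\cap\{\chi=1\}$,

$$x_{i+1}-x=\frac{\xi}{\sqrt s}-\frac{\varphi'(x)+x/2}{s}+O(s^{-3/2+\kappa}).$$

This increment is $O(s^{-1/2+\kappa})$. Hence $f\ge s^{-\kappa}/2$ between the two points, and there $\varphi^{(m)}=O(s^{(m+1)\kappa})$ for $m=1,2,3$. Taylor's formula gives

$$\Delta:=\varphi(x_{i+1})-\varphi(x)=\frac{\varphi'\xi}{\sqrt s}+\frac{\frac12\varphi''\xi^2-\varphi'^2-\frac12x\varphi'}{s}+O(s^{-5/4}).$$

It also gives $e^\Delta=1+\Delta+\varphi'^2\xi^2/(2s)+O(s^{-5/4})$. The truncation $\chi$ is symmetric and removes only a Gaussian tail. Taking expectations over $\xi$ and using (14), we get

$$\mathbb E[\chi\Delta]\le\frac\Lambda s-\frac{a_i^2}2+Ci^{-5/4},\qquad \mathbb E[\chi e^\Delta]\le1+\frac\Lambda s+Ci^{-5/4}. \tag{16}$$

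Since $\varphi\ge0$, the first inequality telescopes to $\sum_{i\le T}\mathbb E[a_i^2;A_i]\le2\Lambda\ln T+O(1)$. By (15), the expected excess error in the first $T$ steps of a trial is at most

$$(1+2\Lambda)\ln T+O(1). \tag{17}$$

*Probability of abandoning a trial.* The second inequality in (16) gives $\mathbb E[\chi e^{\varphi(x_{i+1})};A_i]\le Cs^\Lambda$. If test 1 succeeds and test 2 fails, then $\varphi(x_{i+1})\ge\varepsilon s^\kappa$. Thus $\Pr(A_i\setminus A_{i+1})$ decays faster than every power of $s$.

For test 3, the contribution of the first $i$ steps to $B$ is

$$\sum_{l\le i}v_l^2-\sum_{l\le i}(w_l-p)^2+2p\sum_{l\le i}u_l .$$

On $A_i$ we have $|\sum_{l\le i}u_l|\le|y_1|+k'\sqrt s$ and $\sum_{l\le i}a_l^2=O(s^{4\kappa})$. For every finite $m$, the variables $\sum_{l\le i}(v_l^2-1)$ and $\sum_{l\le i}(\bar y_l-p)^2$ have $m$-th moment norm $O(\sqrt s)$. Hence, on $A_i$,

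$$B\ge s-D\sqrt s,\qquad |U-w_{i+1}|\le k'\sqrt s+D,\qquad |w_{i+1}|\le D,$$

for a random variable $D$ with uniformly bounded moments of each order. Since $k'<k$, condition (13) can fail only if $D$ exceeds a fixed positive multiple of $\sqrt s$.

It follows that the probability of abandoning after step $i$ is at most $C_m(L+i)^{-m}$ for every $m$. For large $L$, the total probability of abandoning is at most $\varepsilon$. At an abandonment after step $i$, we have $|U|\le C\sqrt{s_i}+|y_1|+|\xi_i|$. The Cauchy–Schwarz inequality, summed over $i$, shows that $\mathbb E[U^2;\text{the trial is abandoned}]$ is bounded.

*Cost of waiting.* Now fix $L$. Put $\beta=1/\Gamma$ and $\zeta=w-p$. A waiting step replaces $\zeta$ by $(1-\beta)\zeta+\beta v$. It also increases the nonnegative quantity $B-U^2/\Gamma$ by $(1-\beta)u^2$.

From any state with $|\zeta|\le2$, waiting ends within two steps with probability at least some $q>0$. Indeed, it suffices that the first error is large and that the second brings $U$ into $[-1,1]$. So the expected number of waiting steps with $|\zeta|\le2$ is at most $2/q$.

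The conditional drift of $\zeta^2$ is at most $-\beta\zeta^2/2+\beta^2\mathbf 1_{\{|\zeta|\le2\}}$. Summing it, a waiting period that starts from $\zeta_0$ has expected excess error at most $(2/\beta)(\zeta_0^2+2\beta^2/q)$.

Thus the initial waiting period costs $O(1)$, and each trial contributes $O(1)$ expected waiting cost. The expected number of trials is at most $1/(1-\varepsilon)$. By (17),

$$R_T\le\frac{1+2\Lambda}{1-\varepsilon}\ln T+O(1).$$

Choose $k'$ close to $k$, and then choose $\varepsilon$ small. ∎

### 2.3 A robust rule for cyclic learning with noise

The rule of Theorem 4 is analyzed only on one input. The following simpler error-driven rule removes the noise floor on every cyclic training set with bounded outputs. A cell stores its activation count $n$, together with $U=\sum u_i$ and $X=\sum u_i^2$. For $0<\varepsilon<1$, put $\beta=1/(1+\varepsilon)$, $\eta_n=\beta(n+1)^{-1/3}$, and

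$$w=\eta_nU+(\beta-\eta_n)\,\mathrm{sgn}(U)\,\big(|U|-\varepsilon\sqrt X\big)_+ . \tag{18}$$

The gain decreases with the count, but returns to its full value when the errors accumulate in one direction.

**Theorem 5** Rule (18) is $\frac{1+\varepsilon}{1-\varepsilon}$-robust. Suppose that a fixed list of inputs is presented cyclically, with arbitrary outputs $|y_t|\le Y$. Then every $\theta$ with $\max_j|\theta_j|\le\Theta$ satisfies

$$\sum_{t\le T}(y_t-\hat y_t)^2\le\sum_{t\le T}(y_t-p_t)^2+CT^{2/3},$$

where $C$ depends only on the CMAC, the inputs, $\varepsilon$, $Y$ and $\Theta$.

**Proof** The weight is $\partial F/\partial U$ for

$$F=\tfrac12\eta_nU^2+\tfrac12(\beta-\eta_n)\big(|U|-\varepsilon\sqrt X\big)_+^2 .$$

This potential is nonincreasing in $X$ and in $n$. For an activation with error $u$, put $\omega=\eta_n$ if $|U|+|u|\le\varepsilon\sqrt X$, and $\omega=\beta$ otherwise. Then $F$ increases by at most $wu+\omega u^2/2$. Summing over a history gives

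$$2\sum wu\ge2F-\sum\omega u^2. \tag{19}$$

The Cauchy–Schwarz inequality gives $(|U|-\varepsilon\sqrt X)_+^2\ge(1-\varepsilon)U^2-\varepsilon X$. Hence $2F\ge\beta((1-\varepsilon)U^2-\varepsilon X)$, and (19) yields $B\ge\beta(1-\varepsilon)U^2$. Lemma 4 proves robustness.

For the second assertion, let $v_t=y_t-p_t$, and let $\bar\omega_t$ be the mean of $\omega$ over $S_t$. We have $u_t^2-v_t^2=2u_t(p_t-\hat y_t)-(u_t-v_t)^2$. Using (19) and $2F\ge\eta_nU^2$, we get

$$\sum_{t\le T}(u_t^2-v_t^2)\le\frac1g\sum_j\frac{\theta_j^2}{\eta_{n_j}}+\sum_{t\le T}\big(\bar\omega_tu_t^2-(u_t-v_t)^2\big). \tag{20}$$

The first sum runs over the activated cells and is $O(T^{1/3})$. Each term of the second is at most $C-(1-\beta)u_t^2/2$. So any cycle, complete or not, contributes at most a constant. For a suitable constant $C_1$, a cycle containing an error $|u_t|>C_1$ contributes at most zero. Call the other complete cycles *quiet*.

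Suppose cycle $q$ is quiet. Let $\mathbf U$ and $\mathbf w$ be the vectors of cell values at its start, and let the columns of $\mathbf A$ be the association vectors. During this cycle, the predictions are bounded and each weight moves by $O(1+q^{-4/3}\|\mathbf U\|)$. Thus $\|\mathbf A^{\mathrm T}\mathbf w\|=O(1+q^{-4/3}\|\mathbf U\|)$. Since $\mathbf U$ lies in the column space of $\mathbf A$, there is a constant $c>0$ such that

$$cq^{-1/3}\|\mathbf U\|^2\le\mathbf U^{\mathrm T}\mathbf w\le C\|\mathbf U\|\,\|\mathbf A^{\mathrm T}\mathbf w\| .$$

Hence $\|\mathbf U\|=O(T^{1/3})$ in all quiet cycles after a fixed number of initial cycles.

In these cycles, an activation with $\omega\ne\eta_n$ therefore has $X=O(T^{2/3})$. As $X$ is the running sum of squared errors, such activations contribute $O(T^{2/3})$ per cell to (20). The remaining activations contribute at most $C_1^2\sum_{n\le T}\eta_n=O(T^{2/3})$ per cell. ∎

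## 3 Examples

**Example 1** For the inverse counts $c_n=1/n$ of Refs. [6, 7], we have $H=\infty$, so no learning rate is robust. When $\beta=1$, the history $(-1,0,1,1)$ has $Q=-1/12$, which contradicts (8). Thus (3) fails for every $\Gamma$ even if no cell is activated more than four times. This is compatible with the convergence theorem of Ref. [7], where the credits and the network are fixed.

**Example 2** Muckenhoupt's criterion, in its discrete form [19], states that $H_0\le H\le4H_0$, where

$$H_0=\sup_m\,(1/c_\infty-1/c_m)(c_1+\dots+c_m).$$

Nonincreasing credits therefore admit a robust learning rate exactly when $c_\infty>0$ and $c_n-c_\infty=O(1/n)$.

For capped counts $c_n=1/\min(n,m)$, this criterion and the Cauchy–Schwarz inequality give

$$\max_{r<m}\,(m-r)\sum_{i\le r}\frac1i\ \le\ H\ \le\ \sum_{n<m}\sum_{i\le n}\frac1i .$$

Both sides are asymptotic to $m\ln m$. The critical learning rate is thus asymptotic to $2/(m\ln m)$.

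**Example 3** Equation (9) has the solution $1-x^2$ for $\lambda=1$, and $1-2x^2+x^4/3$ for $\lambda=2$. For $\lambda=1/2$, the first zero is $1.3069\ldots$ [14]. Theorems 3 and 4 give the following values for error-driven rules on a single input.

| Worst-case constant $\Gamma$ | Optimal coefficient of $\sigma^2\ln T$ |
|---|---|
| $\Gamma\to1$ | $\to\infty$ |
| $4-\sqrt6\approx1.551$ | $5$ |
| $2$ | $3$ |
| $\approx2.708$ | $2$ |
| $\Gamma\to\infty$ | $\to1$ |

## 4 Conclusions

For a local rule, an additive noiseless guarantee over all CMACs is equivalent to an inequality for one cell. For nonincreasing count-based credits, this criterion gives the exact robust range $0<\beta<2/(1+H)$, which is empty for inverse counts. Credit that responds to the accumulated errors can keep a nearly optimal worst-case bound and still remove the noise floor in cyclic learning with bounded outputs. A measurable, robust, error-driven rule cannot reach least-squares efficiency under Gaussian noise, and on one input the optimal factor is $1+2\lambda(\sqrt{\Gamma-1})$.

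Three cases are not settled here: the exact coefficient for overlapping inputs, the trade-off for general denominators $b$, and the thresholds when robustness is required for only one value of $g$.
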